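# COUNTING PRICES: A SHORT CONVERGENCE PROOF FOR TWO-STAGE GRID DISPATCH WITH ZERO DUALITY GAP AND BOUNDED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Phan and Ghosh showed that two outer approximation algorithms converge to the global optimal value of a nonconvex two-stage dispatch problem. They assume feasible recourse, zero duality gap in the second stage, bounded multipliers and globally solved master problems. We prove their theorem under the same assumptions, using one inequality and the pigeonhole principle. The inequality says that an iterate is nearly optimal whenever its vector of second-stage prices nearly repeats an earlier one. The argument needs no Lipschitz or continuity estimate, no subsequence and no semidefinite reformulation. It also shows that only $O(\epsilon^{-n/2})$ iterations have gap above $\epsilon$, for a fixed instance with $n$ first-stage generation variables. As in the original proof, the stopping test is justified only after a master problem has been solved.

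## 1 INTRODUCTION

A grid operator must fix the output of slow generators before the wind is known, and then settle any imbalance on the spot market. Phan and Ghosh (2011) model this as a two-stage stochastic program with the full non-linear power flow equations in both stages (see also Phan and Ghosh 2014). They solve it by adding linear cuts to a master problem. Their main result, Theorem 2, states that the method either stops at an optimum or produces costs converging to the optimal value. It assumes that the second stage is feasible, has no duality gap, and returns bounded subgradients.

Their proof first derives convexity of the recourse function from the semidefinite dual of Lavaei and Low (2010). It then treats finite termination, and finally uses a Lipschitz estimate to show that poor iterates lie far apart. This packing argument appears in Ruszczyński (2003), and Lan (2022) turns it into an iteration bound of order $\epsilon^{-n}$. Leclère (2026) instead measures the volume gained by Lipschitz cuts.

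Other proofs pass to a limit. Those descending from Cheney and Goldstein (1959) and Kelley (1960) extract a convergent subsequence of iterates and use continuity or semicontinuity along it. A concise version is in Bertsekas (2015, Section 4.1). Geoffrion (1972) extracts convergent subsequences of both iterates and multipliers. Fang et al. (2026, Proposition 2) compare cut values at the vertices of a polytope to rule out an infinite sequence of cuts violated by a fixed amount. Their argument is more general than ours in that it needs no bound on the slopes, but it gives no iteration count.

Several of these proofs are already short. Each still needs either a regularity estimate or an argument about infinite sequences of points or cuts. We avoid both by counting the slopes of the cuts, which are the second-stage prices, instead of the iterates. The idea comes from Benders (1962): in the linear case there are finitely many basic dual solutions, and a repeated one certifies optimality. We observe that this reasoning survives rounding. The inequality we use is the familiar bound of a linearization error by a change in slope times a change in position, which also underlies the sandwich algorithm (Rote 1992). We claim no novelty for the inequality itself.

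Under the assumptions above, and with master problems solved globally, this note provides:

- A self-contained proof of the convergence theorem that ends with a finite count. The same lines cover finite termination, convergence and both algorithms.
- A direct derivation of the cuts from Lagrangian duality. Convexity of the recourse function is a by-product and is not used for convergence.
- A bound of order $\epsilon^{-r/2}$ on the number of iterations with gap above $\epsilon$, where $r\le n$ is the affine dimension of the expected price vectors.

One qualification concerns the original statement. The algorithms initialize the recourse estimate at zero, and a stop based on this placeholder need not be optimal. We therefore justify the test from the second iteration on, which is the case the original proof treats.

Section 2 recalls the model. Section 3 gives the algorithms and the proof, Section 4 sharpens the count, and Section 5 concludes.

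## 2 MODEL DESCRIPTION

Each bus of the network is a generator, wind, demand or spot-market bus. The power injected at a bus is a quadratic function of the complex voltages. It must equal, respectively, the generator output, the wind output, minus the demand, or purchases minus sales. Voltage magnitudes have upper and lower limits.

Let $x=(P^g,Q^g)\in\mathbf R^n$ collect the active and reactive generator outputs. Capacity limits confine $x$ to a compact box $B$, and $f(x)$ is the quadratic generation cost. Let $X\subseteq B$ be the set of outputs for which the first-stage constraints can be met without spot trades. This set is compact and generally nonconvex, and we assume it is nonempty.

The wind then follows one of finitely many scenarios $s$, with probabilities $p^s$. Let $y$ collect the second-stage voltages and spot trades, and let $c^s(y)$ be purchase cost minus sales revenue. Write $E^s(y)=x$ for the balance equations at generator buses, and $R^s(y)\le0$ for all other second-stage constraints. The recourse cost is

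$$
\omega^s(x)=\inf\{c^s(y):\ E^s(y)=x,\ R^s(y)\le0\},\tag{$S^s$}
$$

and the two-stage problem is

$$
\Psi^*=\inf_{x\in X}\Psi(x),\qquad \Psi=f+\omega,\qquad \omega=\sum_s p^s\omega^s.\tag{M}
$$

## 3 ALGORITHMS

We assume the two properties postulated by Phan and Ghosh (2011).

**Property 1** For all $s$ and all $x\in B$, problem $(S^s)$ is feasible.

Set $l^s(\lambda,\gamma)=\inf_y\{c^s(y)+\lambda^TR^s(y)+\gamma^TE^s(y)\}$. The Lagrangian dual of $(S^s)$ is

$$
\max_{\lambda\ge0,\ \gamma}\ l^s(\lambda,\gamma)-\gamma^Tx.\tag{1}
$$

**Property 2** For all $s$ and all $x\in B$, problem (1) has an optimal solution, and its value is finite and equal to $\omega^s(x)$.

The cuts come from the following standard consequence of duality.

**Theorem 1** Assume Properties 1 and 2, and let $(\hat\lambda,\hat\gamma)$ solve (1) at $\hat x\in B$. Then $-\hat\gamma$ is a subgradient of $\omega^s$ at $\hat x$:

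$$
\omega^s(x)\ \ge\ \omega^s(\hat x)-\hat\gamma^T(x-\hat x)\qquad\text{for all }x.
$$

Consequently $\omega^s$ is convex and lower semicontinuous on $B$.

*Proof.* If $y$ is feasible for $(S^s)$ at $x$, then Property 2 and the definition of $l^s$ give

$$
\omega^s(\hat x)+\hat\gamma^T\hat x=l^s(\hat\lambda,\hat\gamma)\le c^s(y)+\hat\gamma^Tx .
$$

Take the infimum over $y$. Since $\hat x\in B$ was arbitrary, $\omega^s$ is a pointwise maximum of affine functions on $B$. □

**OUTER APPROXIMATION ALGORITHM 1** (Phan and Ghosh 2011)

1. Let $x^1$ minimize $f$ over $X$, and set $\eta^{s,1}=0$ for all $s$.
2. For $k=1,2,\dots$

   (a) For each $s$, compute $\omega^s(x^k)$ and a subgradient $\pi^{s,k}$ of $\omega^s$ at $x^k$, such as the one in Theorem 1.

   (b) Stop if $\sum_sp^s\eta^{s,k}=\omega(x^k)$.

   (c) Let $x^{k+1}$ and $(\eta^{s,k+1})_s$ be a global solution of the master problem

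$$
\begin{aligned}
\min\quad& f(x)+\sum_sp^s\eta^s\\
\text{s.t.}\quad& x\in X,\qquad \eta^s\ge\omega^s(x^j)+(\pi^{s,j})^T(x-x^j)\quad\text{for all } s \text{ and all } j\le k.
\end{aligned}
$$

Define the expected *price vector*, the recourse estimate and the *gap* by

$$
\pi^k=\sum_sp^s\pi^{s,k},\qquad \eta^k=\sum_sp^s\eta^{s,k},\qquad \Delta^k=\omega(x^k)-\eta^k .
$$

Averaging the subgradient inequalities shows that $\pi^k$ is a subgradient of $\omega$ at $x^k$. The stopping test reads $\Delta^k=0$. Fix $D>0$ at least as large as the sum of the $n$ side lengths of $B$.

**Theorem 2** Assume Properties 1 and 2, and suppose that $\|\pi^{s,k}\|\le C$ for all $s$ and $k$, where $C>0$ and the norm is Euclidean. Then the iterations $k\ge2$ of Algorithm 1 satisfy

$$
0\le\Psi(x^k)-\Psi^*\le\Delta^k,\tag{2}
$$

and for each $\epsilon>0$ at most $(2+2CD/\epsilon)^n$ of them have $\Delta^k>\epsilon$. In particular, a stop at any $k\ge2$ returns a global optimum of (M), and if the algorithm never stops, then $\Psi(x^k)\to\Psi^*$.

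*Proof.* Every $x\in X$, taken with $\eta^s=\omega^s(x)$, is feasible for every master problem. Hence $f(x^k)+\eta^k\le\Psi^*\le f(x^k)+\omega(x^k)$, which gives (2).

For $j<k$, the cuts from iteration $j$ and the subgradient inequality at $x^k$ give

$$
\eta^k\ge\omega(x^j)+(\pi^j)^T(x^k-x^j),\qquad \omega(x^j)\ge\omega(x^k)-(\pi^k)^T(x^k-x^j).
$$

Adding these yields

$$
\Delta^k\le(\pi^k-\pi^j)^T(x^k-x^j).\tag{3}
$$

Round each coordinate of each $\pi^k$ down to a multiple of $\epsilon/D$. The coordinates lie in $[-C,C]$, so at most $(2+2CD/\epsilon)^n$ rounded vectors can occur. If $\pi^k$ rounds to the same vector as an earlier $\pi^j$, then (3) gives $\Delta^k\le(\epsilon/D)\|x^k-x^j\|_1\le\epsilon$. Thus $\Delta^k>\epsilon$ can hold only when a rounded vector appears for the first time. □

The proof uses nothing about $f$ or $X$ except that $X\subseteq B$ and that the minimizations in the algorithm have solutions. Theorem 1 serves only to supply subgradients in Step 2(a).

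**The first iteration.** If $\omega\ge0$ on $X$, then $f(x^1)+\eta^1\le\Psi^*$. In that case (2) also holds for $k=1$, and an immediate stop is optimal. Sales revenue can make $\omega$ negative, however, and then the first test should be skipped. For an abstract example, take one scenario with $X=B=[0,1]$, $f(x)=x$, $c(y)=-2y$, $E(y)=y$ and no constraints $R$. Both properties hold and $\omega(x)=-2x$. The test passes at $x^1=0$, while the optimum is $x=1$.

**OUTER APPROXIMATION ALGORITHM 2** (Phan and Ghosh 2011)

Proceed as in Algorithm 1 with a single variable $\eta$, starting from $\eta^1=0$ and stopping when $\eta^k=\omega(x^k)$. In Step 2(c), let $(x^{k+1},\eta^{k+1})$ be a global solution of

$$
\min\ f(x)+\eta\quad\text{s.t.}\quad x\in X,\qquad \eta\ge\omega(x^j)+(\pi^j)^T(x-x^j)\quad\text{for all }j\le k.
$$

Theorem 2 holds for Algorithm 2 with the same proof. One only replaces $\eta^s=\omega^s(x)$ by $\eta=\omega(x)$ in its first sentence.

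**Corollary 1** Under the hypotheses of Theorem 2, an infinite sequence $\{x^k\}$ generated by either algorithm has limit points, and each is a global optimum of (M).

*Proof.* The set $X$ is compact, so limit points exist and lie in $X$. By Theorem 1, $\Psi$ is lower semicontinuous on $X$. Each limit point $\bar x$ therefore satisfies $\Psi(\bar x)\le\lim_k\Psi(x^k)=\Psi^*$. □

## 4 ITERATION BOUNDS

In computations one stops when $\Delta^k\le\epsilon$, so the number of larger gaps controls the length of a run. The proof of Theorem 2 used only the smallness of the first factor in (3). Using both factors halves the exponent.

This refinement is not needed for convergence. It borrows the parametrization of Minty (1962), which adds a point to its subgradient. The same device gives the corresponding exponent for polyhedral approximation of convex bodies (Dudley 1974, Bronshtein and Ivanov 1975).

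**Theorem 3** Under the hypotheses of Theorem 2, suppose that all $\pi^k$ lie in an affine subspace of dimension $r$ (one may always take $r=n$). Then, for either algorithm and each $\epsilon>0$, at most

$$
\left(1+\sqrt{2CD/\epsilon}\right)^{r}
$$

iterations $k\ge2$ have $\Delta^k>\epsilon$.

*Proof.* If $r=0$, then (3) shows that there are no such iterations. Otherwise, let $H$ be the orthogonal projection onto the linear space $L$ parallel to the affine subspace. Let $b$ be the center of $B$, and put

$$
a=\sqrt{D/(2C)},\qquad z^k=H\big(a\pi^k+(x^k-b)/a\big)\in L .
$$

Then $\|z^k\|\le aC+D/(2a)=\sqrt{2CD}$.

For $j<k$, set $u=a(\pi^k-\pi^j)$ and $v=H(x^k-x^j)/a$. Since $u\in L$, we have $u+v=z^k-z^j$, and (3) becomes

$$
\Delta^k\le u^Tv\le\tfrac14\|u+v\|^2=\tfrac14\|z^k-z^j\|^2 .
$$

The balls in $L$ of radius $\sqrt\epsilon$, centered at those $z^k$ with $k\ge2$ and $\Delta^k>\epsilon$, are therefore disjoint. They all lie in the ball of radius $\sqrt{2CD}+\sqrt\epsilon$ about the origin. Comparing $r$-dimensional volumes gives the bound. □

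## 5 CONCLUSIONS

With feasible recourse, zero duality gap, bounded multipliers and globally solved master problems, both algorithms of Phan and Ghosh converge for the reason that linear Benders decomposition terminates. A large gap requires a new price vector, and at any fixed precision there are only finitely many.

The resulting bounds are exponential in the dimension of the prices. They count iterations only, and say nothing about the cost of solving a nonconvex master problem. Whether a given network has Properties 1 and 2 remains a separate question.
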